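# Composing Label Aggregation via an Entropy Inequality for Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Label aggregation protects labels by publishing only the number of positives in each bag of $k$ records. We determine its label inference advantage when the same labels are bagged $r$ times. In the worst case over data distributions and over bags chosen without looking at the labels, $r=o(k/\ln k)$ releases have additive advantage $(1+o(1))/\sqrt{2\pi g}$, where
$$\frac{\ln g}{g}=r\,\frac{\ln k}{k}.$$
Thus they are as revealing as one release with bags of size $g$. We also determine, up to constants, the worst-case fraction of records whose multiplicative advantage exceeds a threshold $\varepsilon\le1$. The main tool is a new inequality: a sum of label encodings in any abelian group that gives additive advantage $a$ must have entropy at least $(2\pi-o(1))a^2\ln(1/a)$ per record. The constant $2\pi$ is optimal.

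## 1 Introduction

Aggregate statistics are rarely published only once. The same ad conversions may be counted by campaign, by day and by region, and each breakdown partitions the same people into new bags.

Busa-Fekete, Dick, Gentile, Muñoz Medina, Smith and Swanberg [10] audit such releases by measuring how much they help an attacker who already knows the features and the data distribution. For one release with bags of size $k$, they bound the gain in guessing accuracy by $\widetilde O(1/\sqrt k)$. They caution that their measurements do not cover reuse of the same data.

Under reuse, no guarantee can hold for every person, since two bags that differ in two records can expose both. The advantage measures of [10], however, average over records, so the following question still makes sense: *if the same labels are aggregated $r$ times in bags of size $k$, what bag size would a single, equally revealing release have?*

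There are two natural guesses. Counting linear equations suggests bag size $k/r$, and hence advantage of order $\sqrt{r/k}$. This cannot always be right, because coin weighing recovers $k$ bits from only $O(k/\ln k)$ counts [15, 18]. Counting published bits gives the upper bound $O(\sqrt{r\ln k/k})$, which is loose already for one release of fair labels. We show that the quantity that adds up across releases is $(\ln k)/k$.

**Our contribution.** (i) We prove a sharp inequality between the entropy of a sum and the advantage it gives to an attacker. It holds in every abelian group and for arbitrary, unequal priors. (ii) We derive the composition law for label aggregation, with matching leading constants, and the worst-case rate $\sqrt{c/k}$ for histograms over $c$ classes. (iii) For comparison, we show that independent random bags keep advantage $O(\sqrt{r/k})$ up to a threshold, beyond which almost all labels are recoverable. (iv) We give matching bounds on the tail of the multiplicative advantage.

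**Prior Work.** The results are related to noiseless privacy, coin weighing and lossy compression with linear encoders. Section 3.3 describes these connections and the sources of our techniques, after the statements.

## 2 Preliminaries

The examples $(x_i,y_i)$, $i\in[m]$, are i.i.d. from a distribution $\mathcal D$, and $\mathbf x=(x_1,\dots,x_m)$ is public. Labels are binary unless stated otherwise. Set
$$\eta(x)=\mathbb P(y=1\mid x),\qquad w_i=2\min\{\eta(x_i),1-\eta(x_i)\},\qquad \bar w=\mathbb E w_i .$$
We call $w_i\in[0,1]$ the *weight* of record $i$. Labels are *fair* if $\eta\equiv1/2$. Entropy $H$ and mutual information $I$ are in nats, and $C$ denotes an absolute constant that may change between occurrences.

Let $z$ be the output of a privacy enhancing technology (PET) $\mathcal M$. Following [10, 23], the additive and multiplicative advantages are
$$\operatorname{EAdv}(\mathcal M,\mathcal D)=\frac1m\sum_i\mathbb E\Big[\max_b\mathbb P(y_i=b\mid\mathbf x,z)-\max_b\mathbb P(y_i=b\mid x_i)\Big],$$
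$$\operatorname{MA}_i=\ln\frac{\mathbb P(z\mid \mathbf x,y_i=1)}{\mathbb P(z\mid \mathbf x,y_i=0)} .$$
Below, $\omega$ denotes public coins independent of the data.

**Definition 2.1.** An *$(r,k)$-aggregation* uses $(\mathbf x,\omega)$ to choose $r$ partitions of $[m]$ into bags of size $k$. It publishes $\omega$ and the number of positive labels in every bag.

The mechanism $\mathcal M_{\rm LLP}$ of [10] is the case of one uniformly random partition.

**Definition 2.2.** A *sum PET* uses $(\mathbf x,\omega)$ to choose maps $\phi_i$ from the label set to an abelian group. It publishes $\omega$ and $S=\sum_i\phi_i(y_i)$. Its *entropy rate* is $h=H(S\mid\mathbf x,\omega)/m$.

An $(r,k)$-aggregation is a sum PET, with one integer coordinate per bag. Histograms, weighted totals and modular sketches are other examples.

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$ [11]. Given $\mathbf x$, a count over records of total weight $W$ has variance at most $W/2$, so
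$$H(\text{count})\le\tfrac12\ln(2+9W).\tag{1}$$
By subadditivity and Jensen's inequality, every $(r,k)$-aggregation satisfies
$$h\le\frac r{2k}\ln(2+9k\bar w).\tag{2}$$
Pinsker's inequality and the independence of the labels give the baseline
$$2\operatorname{EAdv}(\mathcal M,\mathcal D)^2\le\frac1m\sum_iI(y_i;S\mid\mathbf x,\omega)\le h.\tag{3}$$

## 3 Auditing Repeated Aggregation

### 3.1 The Additive Attack Advantage

If $S$ could be an arbitrary function of the labels, (3) would be tight for small advantage, by the rate-distortion theorem. Our first result says that sums need a logarithmic factor more entropy. The proofs are in the appendices.

**Theorem 3.1.** *Let a sum PET have entropy rate $h$ and additive advantage $a>0$ under $\mathcal D$.*

*(a) For binary labels,*
$$h\ge\frac{4a^2}{3\bar w}\ln\frac{2\bar w}{a}\ge\frac43a^2\ln\frac2a .$$

*(b) For every $\theta>0$ there is $a_0>0$, depending only on $\theta$, such that for binary labels and $a\le a_0$,*
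$$h\ge(2\pi-\theta)\,a^2\ln(1/a).$$

*(c) For any finite label set, $h\ge\frac13a^2\ln(4/a)$.*

One release of fair labels has $a\sim1/\sqrt{2\pi k}$ and $h\sim\ln k/(2k)$, so $2\pi$ cannot be improved. The theorem turns a crude count of possible outputs into a bound with no logarithmic loss. Multiclass aggregation is a first example.

**Corollary 3.2.** *For labels in $[c]$, $c\ge2$, publishing the label histogram of each bag in one partition has additive advantage at most $3\sqrt{c/k}$, for every $\mathcal D$. For uniformly random bags and some $\mathcal D$, the advantage is $\Omega(\min\{1,\sqrt{c/k}\})$.*

We now state the composition law. Let $A(r,k)$ be the supremum of $\operatorname{EAdv}$ over all $m$, all $\mathcal D$ and all $(r,k)$-aggregations.

**Theorem 3.3.** *Let $k\to\infty$ and $1\le r=o(k/\ln k)$. Let $g\ge e$ solve $(\ln g)/g=r(\ln k)/k$. Then*
$$A(r,k)=\frac{1+o(1)}{\sqrt{2\pi g}}=(1+o(1))\sqrt{\frac r{2\pi k}\cdot\frac{\ln k}{\ln g}} .$$
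*The lower bound holds with fair labels and bags that ignore the features.*

For $r=k^{\alpha+o(1)}$ with $0\le\alpha<1$, this reads
$$A(r,k)\sim\sqrt{\frac r{1-\alpha}}\;A(1,k).$$
So the square-root composition familiar from differential privacy holds with leading constant one for $r=k^{o(1)}$, although no noise is added. It fails by an unbounded factor when $r=k^{1-o(1)}$.

The upper bound also holds for unequal bag sizes $k_1,\dots,k_r\ge2$, with the same proof and $(\ln g)/g=\sum_j(\ln k_j)/k_j\to0$. In the lower bound, one may permute the records at random. Each round on its own is then exactly $\mathcal M_{\rm LLP}$, so auditing the rounds separately cannot detect the extra factor.

That factor comes from dependence between the partitions, as the next result shows.

**Theorem 3.4.** *Fix $\theta\in(0,1)$ and $\mathcal D$ with $H_{\mathcal D}=H(y\mid x)>0$. Let $k\ge2$, let the $r$ partitions be independent and uniform, and set $r^*=2kH_{\mathcal D}/\ln k$.*

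*(a) If $r\le(1-\theta)r^*$, then $\limsup_{m\to\infty}\operatorname{EAdv}\le C_{\mathcal D,\theta}\sqrt{r/k}$.*

*(b) For every $\gamma>0$, all sufficiently large $k$ and all $r\ge(1+\theta)r^*$, the optimal attacker's error rate is at most $\gamma+o(1)$ as $m\to\infty$.*

Thus, near $r^*$, the advantage jumps from $O(1/\sqrt{\ln k})$ to almost its largest possible value.

### 3.2 The Multiplicative Attack Advantage

A small additive advantage is compatible with severe disclosure for a few people. The next theorem counts them.

**Theorem 3.5.** *For $\varepsilon\in(0,1]$, let*
$$\Lambda=\frac r{k\varepsilon^2}\cdot\frac{\ln(2r/\varepsilon)}{\ln(2/\varepsilon)} .$$
*For every $(r,k)$-aggregation and every $\mathcal D$,*
$$\frac1m\sum_i\mathbb E\big[w_i\,\mathbf 1\{|\operatorname{MA}_i|>\varepsilon\}\big]\le C\Lambda .$$
*For all $r\ge2$, $k\ge1$ and $\varepsilon\in(0,1]$, some $(r,k)$-aggregation of fair labels makes the left side at least $\min\{1,\Lambda\}/C$.*

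For fair labels and $r\ge2$, the worst-case fraction of records whose odds change by more than a factor $e$ is therefore $\Theta(\min\{1,r\ln r/k\})$. The logarithm is in the number of releases, not in the bag size. Some weighting is necessary: if $\eta\ll1/k$, most bags have count zero and most records have infinite multiplicative advantage.

### 3.3 Connection to prior work on noiseless privacy, coin weighing and linear compression

The closest work is [10], which builds on the advantage of Wu et al. [23] and bounds it for one release of binary labels. Definitions of privacy based on the attacker's uncertainty [4, 6, 12] ask for a guarantee for each record, and compose only under additional hypotheses. Averaging over records lets us allow arbitrary overlaps. Reconstruction from many counts goes back to Dinur and Nissim [13]. Zhang et al. [25] study repeated aggregates with added noise.

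Work on coin weighing and pooled data [9, 14, 15, 18, 22] determines how many counts are needed for recovery. Scarlett and Cevher [22] also bound approximate recovery through Fano's inequality. For small advantage, such counting arguments give bounds of the form (3). Our Lemma A.7 uses Lindström's inclusion–exclusion device [18]; related constructions for bounded integers appear in [9]. The exponent it attains is the one in Siegel's lemma, whose sharpness Beck studied [5]. The threshold in Theorem 3.4 is the usual pooled-data threshold, and its proof uses standard ideas from all-or-nothing phenomena [20, 21].

Theorem 3.1 can also be read as a rate-distortion bound for linear encoders. Over $\mathbb F_2$, Ancheta [1] showed that such encoders cannot beat time sharing for fair bits, and Wu [24] recently extended this to biased bits. For fair bits, time sharing requires $h=\Omega(a)$, which integer counts violate. Theorem 3.1 gives the optimal replacement over all abelian groups as $a\to0$.

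Several of our tools are known. Lemma A.1 is the area theorem of coding theory [3]. Lemma A.3 adapts to a discrete shift the variance-drop proofs of Stam-type inequalities [2, 17, 19]. Lemma B.1 is a discrete counterpart of score bounds obtained through mixtures of uniform distributions [7, 8]. To our knowledge, Theorems 3.1, 3.3 and 3.5 are new.

## 4 Discussion and Conclusions

For the average record, label aggregation has an additive privacy budget. A release with bags of size $k$ spends $(\ln k)/k$, and for equal bag sizes this accounting is asymptotically exact. The upper bounds need no estimate of $\eta$. They also cover independent side information about each record, which can be treated as a feature.

The results assume that labels are independent given the features, and that bags do not depend on earlier counts. For adaptively chosen bags, the argument behind (3) still gives $O(\sqrt{r\ln k/k})$. We do not know whether Theorem 3.3 continues to hold there. The exact value of $A(r,k)$ for $r$ proportional to $k/\ln k$ also remains open.

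## A Proofs for Section 3.1

### A.1 Preliminary results

Unless stated otherwise we condition on $(\mathbf x,\omega)$, so the maps $\phi_i$ are fixed and the labels are independent. Write $S_T=\sum_{i\in T}\phi_i(y_i)$. A *$t$-sample* of an index set keeps each index independently with probability $t$. Quantities such as $H(S_T)$ are computed for fixed $T$ and then averaged over $T$.

**Lemma A.1.** *Let $F(t)=\mathbb E H(S_T)$ for a $t$-sample $T$ of $[m]$. Then $F(0)=0$, $F$ is concave, and*
$$F'(t)=\sum_i\mathbb E\,I(y_i;S_{T\cup\{i\}}).$$

*Proof.* Differentiating the polynomial $F$ gives $\sum_i\mathbb E[H(S_{T\cup\{i\}})-H(S_{T\setminus\{i\}})]$, and $H(S_{T\setminus\{i\}})=H(S_{T\cup\{i\}}\mid y_i)$. By data processing, each mutual information is nonincreasing in $T$. Hence $F'$ is nonincreasing. ∎

Fix a group element $v$, called the *shift*, and let $U$ be a finitely supported random element of the group. The *gap* of a real function $f$ for $U$ is $\mathbb Ef(U+v)-\mathbb Ef(U)$. With $\xi$ an independent fair bit, define
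$$d(U)=d_{\rm TV}(U,U+v),\qquad J(U)=I(\xi;U+\xi v),$$
$$K(U)=\inf_{f\text{ of gap }1}\frac{\operatorname{Var}f(U)+\operatorname{Var}f(U+v)}2,\qquad \rho(U)=\frac1{\sqrt{1+4K(U)}},$$
where $\inf\emptyset=\infty$. Thus $K$ is the least variance of an unbiased estimator of $\xi$ from $U+\xi v$.

**Lemma A.2.** *We have $d(U)\le\rho(U)$ and $J(U)\ge\rho(U)^2/2$.*

*Proof.* Let $Z=U+\xi v$ and $\Delta=\mathbb E[2\xi-1\mid Z]$. If $f$ has gap one, then
$$\operatorname{Cov}(f(Z),2\xi-1)=\tfrac12,\qquad \operatorname{Var}f(Z)=\tfrac14+\tfrac12\big(\operatorname{Var}f(U)+\operatorname{Var}f(U+v)\big).$$
So the largest squared correlation of $2\xi-1$ with a function of $Z$ is $\rho^2$. This maximum also equals $\mathbb E\Delta^2$. Finally, $d=\mathbb E|\Delta|$, and Pinsker's inequality gives $J\ge\mathbb E\Delta^2/2$. ∎

From now on, $U=\sum_jU_j$ is a finite sum of independent, finitely supported terms, and $U_T=\sum_{j\in T}U_j$.

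**Lemma A.3.** *We have $\sum_jK(U_j)\le K(U)$. For a $t$-sample $T$ with $t>0$, we have $\mathbb EK(U_T)\le tK(U)$.*

*Proof.* Assume $K(U)<\infty$, and let $f$ have gap one for $U$. Then $f_T(s)=\mathbb Ef(s+U-U_T)$ has gap one for $U_T$. Moreover, for $b\in\{0,1\}$,
$$f_T(U_T+bv)=\mathbb E[f(U+bv)\mid U_j,\ j\in T].$$
Apply the Hoeffding decomposition to $f(U)$ and to $f(U+v)$. Let $V_R\ge0$ be the average variance of the two components indexed by $R$. Then
$$K(U_T)\le\sum_{\emptyset\ne R\subseteq T}V_R,\qquad \sum_{R\ne\emptyset}V_R=\frac{\operatorname{Var}f(U)+\operatorname{Var}f(U+v)}2 .$$
For the first claim, sum over singletons $T$. For the second, use $\mathbb P(R\subseteq T)\le t$. Then take the infimum over $f$. ∎

In particular, adding an independent term never increases $\rho$.

### A.2 Proof of Theorem 3.1

Let $\psi(u)=\frac{u^2}3\big(\frac32+\ln\frac1u\big)$, with $\psi(0)=0$. It is increasing and convex on $[0,1]$, because $\psi'(0)=0$ and $\psi''(u)=\frac23\ln\frac1u$. The theorem follows from the next lemma.

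**Lemma A.4.** *Let $Q=\int_0^1\mathbb EJ(U_{T_t})\,dt$, where $T_t$ is a $t$-sample, and let $d=d(U)$.*

*(a) $Q\ge\psi(\rho(U))\ge\psi(d)$.*

*(b) For each $\kappa\in(0,\pi/2)$ there is $d_0>0$, depending only on $\kappa$, such that $d\le d_0$ implies $Q\ge\kappa d^2\ln(1/d)$.*

*Proof of Theorem 3.1.* For binary labels, let $d_i,\rho_i,Q_i$ refer to the sum $S_{[m]\setminus\{i\}}$ and the shift $v_i=\phi_i(1)-\phi_i(0)$.

The prior of $y_i$ is a mixture of a fair bit, with weight $w_i$, and a point mass. Mutual information is concave in the prior, so $I(y_i;S_{T\cup\{i\}})\ge w_iJ(S_{T\setminus\{i\}})$. Lemmas A.1 and A.4 give
$$H(S)\ge\sum_iw_iQ_i\ge\sum_iw_i\psi(\rho_i).\tag{4}$$

Let $P_b$ be the law of $S$ when $y_i=b$. The optimal error probability for record $i$ is
$$\sum_s\min\{\eta(x_i)P_1(s),(1-\eta(x_i))P_0(s)\}\ge\frac{w_i}2(1-d_i).$$
The uninformed error is $w_i/2$. Averaging over $(\mathbf x,\omega)$ therefore gives $2a\le\frac1m\sum_i\mathbb E[w_id_i]$.

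Suppose that $\Psi$ is convex and increasing on $[0,1]$, that $\Psi(0)=0$, and that $Q\ge\Psi(d)$ always holds. Jensen's inequality with weights $w_i/(m\bar w)$ yields
$$h\ge\bar w\,\Psi(2a/\bar w)\ge\Psi(2a).\tag{5}$$

For (a), take $\Psi=\psi$ and use $e^{3/2}>4$. The second inequality in (a) holds because $w^{-1}\ln(2w/a)$ is decreasing for $w\ge2a$.

For (b), take $\kappa,d_0$ from Lemma A.4, with $d_0\le e^{-3/2}$. Then $\kappa u^2\ln(1/u)$ is convex and increasing on $[0,d_0]$. Choose $d_1\in(0,d_0]$ so small that the tangent at $d_1$ stays below $\psi(d_0)$ on $[0,1]$. Let $\Psi$ equal this function up to $d_1$ and its tangent afterwards. Lemma A.4(b) gives $Q\ge\Psi(d)$ for $d\le d_0$, and Lemma A.4(a) gives it for $d\ge d_0$. If $2a\le d_1$, then (5) gives $h\ge4\kappa a^2\ln(1/(2a))$. Taking $\kappa$ close to $\pi/2$ proves (b).

For (c), draw $b,b'$ independently from the prior of $y_i$. Let $d_i(b,b')=d_{\rm TV}(P_b,P_{b'})$, which corresponds to the shift $\phi_i(b')-\phi_i(b)$. The prior is the average of the measures $\frac12(\delta_b+\delta_{b'})$. So the same concavity argument gives $H(S)\ge\sum_i\mathbb E\psi(d_i(b,b'))$.

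The advantage on record $i$ is at most the expected total variation distance between its posterior and its prior. This equals $\mathbb E_b\,d_{\rm TV}(P_b,\mathbb E_{b'}P_{b'})$, which is at most $\mathbb E d_i(b,b')$. Jensen's inequality gives $h\ge\psi(a)\ge\frac13a^2\ln(4/a)$. ∎

*Proof of Lemma A.4.* (a) Write $K=K(U)$, $\rho=\rho(U)$ and $s=\ln(1/\rho)$. The case $K=\infty$ is trivial. Otherwise, Lemmas A.2 and A.3 and Jensen's inequality give
$$Q\ge\int_0^1\frac{dt}{2(1+4tK)}=\rho^2\,\frac s2(1+\coth s)\ge\rho^2\,\frac{1+s}2\ge\psi(\rho),$$
where $s\coth s$ is read as $1$ at $s=0$.

(b) Assume $d>0$. Let $0<t\le1/144$ and $L=\lfloor1/t\rfloor$. Assign the summands independently and uniformly to $L$ classes, so that each class is a $(1/L)$-sample $T$. Lemma A.5 below, applied to the class sums, gives
$$\mathbb E\min\{d^2K(U_T),L^{-1/2}\}\le\frac\beta L,\qquad \beta=\frac1{2\pi}+d+4L^{-1/6}.$$
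The event $\mathcal E=\{d^2K(U_T)<L^{-1/2}\}$ thus has probability at least $1-\beta/\sqrt L>0$. By Cauchy–Schwarz,
$$\mathbb E\rho(U_T)^2\ge\frac{\mathbb P(\mathcal E)^2}{\mathbb E[(1+4K(U_T))\mathbf 1_{\mathcal E}]}\ge\frac{(1-\beta/\sqrt L)^2}{1+4\beta/(d^2L)} .$$
Since $t\le1/L$, this bound also holds for a $t$-sample. Moreover, $1/L\le t/(1-t)$. Hence for each $\theta>0$ there is $t_0>0$ such that, whenever $t,d\le t_0$,
$$\mathbb E\rho(U_{T_t})^2\ge\frac{1-\theta}{1+2t/(\pi d^2)} .$$
Using Lemma A.2 and integrating over $[0,t_0]$, we get
$$Q\ge(1-\theta)\frac{\pi d^2}4\ln\Big(1+\frac{2t_0}{\pi d^2}\Big).$$
As $d\to0$, the right side is asymptotic to $(1-\theta)\frac\pi2d^2\ln(1/d)$. ∎

Lemmas A.2 and A.3 give $d^2\sum_jK(U_j)\le1/4$. The remaining lemma improves $1/4$ to the Gaussian constant when no term dominates.

**Lemma A.5.** *If $U=U_1+\dots+U_L$ with $L\ge144$ and $d=d(U)>0$, then*
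$$\sum_j\min\{d^2K(U_j),L^{-1/2}\}\le\frac1{2\pi}+d+4L^{-1/6}.$$

*Proof.* Call the terms on the left $\kappa_j$, and put $\tau=L^{-1/6}$. We may assume $\sum_j\kappa_j\ge1/(2\pi)$. Lemma A.3 then gives $d^2K(U-U_j)\ge\frac1{2\pi}-\frac1{12}\ge\frac1{16}$. So $d(U-U_j)\le2d$ by Lemma A.2.

Let $f$ be an indicator function with gap $d$ for $U$. Set $p=\mathbb Ef(U)$ and $f_j(s)=\mathbb Ef(s+U-U_j)$. Then $f_j$ has gap $d$ for $U_j$, and
$$|f_j(s+v)-f_j(s)|\le2d\quad\text{for all }s.\tag{6}$$

Let $\tilde f_j$ be $f_j$ clipped to $[p-\tau,\,p+d+\tau]$. Let $p_j$ be the probability that clipping changes $f_j(U_j)$ or $f_j(U_j+v)$. For $b\in\{0,1\}$, the Hoeffding decomposition gives
$$\sum_j\operatorname{Var}f_j(U_j+bv)\le\operatorname{Var}f(U+bv)\le\tfrac14 .$$
By Chebyshev's inequality, $\sum_jp_j\le1/(2\tau^2)$.

The clipping error is a 1-Lipschitz function of $f_j$. By (6), the gap of $\tilde f_j$ for $U_j$ is therefore at least $d(1-2p_j)$. Put $\sigma_b^2=\sum_j\operatorname{Var}\tilde f_j(U_j+bv)$. The definition of $K$ gives
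$$\frac{\sigma_0^2+\sigma_1^2}2\ge\sum_j\kappa_j(1-2p_j)_+^2\ge\sum_j\kappa_j(1-4p_j)\ge\sum_j\kappa_j-2\tau.\tag{7}$$

It remains to bound $\sigma_b^2$, which we may assume positive. Let $X_j$ be $\tilde f_j(U_j+bv)$ minus its mean, and let $X=\sum_jX_j$. Both $\tilde f_j$ and $f_j-\tilde f_j$ are nondecreasing functions of $f_j$, so their covariance is nonnegative. Hence
$$\sigma_b^2\le\sum_j\mathbb E[f_j(U_j+bv)X_j]=\mathbb E[f(U+bv)X]\le\tfrac12\mathbb E|X| .$$
The mean central limit theorem [16] states that a sum of independent centered variables $X_j$ with total variance $\sigma^2$ is within 1-Wasserstein distance $\sigma^{-2}\sum_j\mathbb E|X_j|^3$ of $N(0,\sigma^2)$. Here $|X_j|\le d+2\tau$, so
$$\sigma_b^2\le\frac{\sigma_b}{\sqrt{2\pi}}+\frac{d+2\tau}2\le\frac{\sigma_b^2}2+\frac1{4\pi}+\frac{d+2\tau}2 .$$
Thus $\sigma_b^2\le\frac1{2\pi}+d+2\tau$. Combining this with (7) proves the lemma. ∎

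### A.3 Proof of Corollary 3.2

Let $\zeta=c/k$. For the upper bound we may assume $3\sqrt\zeta<1$. A bag has at most $\binom{k+c}c\le(2e/\zeta)^c$ histograms. With $u=\ln(1/(3\sqrt\zeta))>0$, this gives $h\le\zeta(\ln(18e)+2u)$. The function $a^2\ln(4/a)$ is increasing on $[0,1]$. So if $a>3\sqrt\zeta$, Theorem 3.1(c) gives $h\ge\zeta(\ln64+3u)$, a contradiction.

For the lower bound, let $x$ be uniform on $[\lfloor c/2\rfloor]$ and $y$ uniform on $\{2x-1,2x\}$. Suppose $n$ records in the bag of $i$, including $i$, have feature $x_i$. The histogram reveals the sum of their $n$ fair bits, so guessing the majority gains $\Omega(n^{-1/2})$. Since $\mathbb En\le1+k/\lfloor c/2\rfloor$, Jensen's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3.3

The lower bound uses two lemmas, proved below. The first turns arbitrary counting queries into partitions, with no loss in their number.

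**Lemma A.6.** *Let $E_1,\dots,E_{r-1}\subseteq[k]$. Arrange $m=Bk$ fair labels in $B\ge2$ blocks, each indexed by $[k]$. There is an $(r,k)$-aggregation whose output is a function of the block totals and of the sums over each $E_j$ in each block. All these sums can be computed from the output, except with probability at most $rk/B$.*

The second shows that about $r$ counts can determine many more than $r$ group totals.

**Lemma A.7.** *For every $\theta>0$ there is $n_0$ such that the following holds for all integers $r,g\ge n_0$ and $N\le(1-\theta)\,r\ln(rg)/\ln g$. There are $r-1$ subsets of $[N]$ such that independent $\operatorname{Bin}(g,1/2)$ variables $u_1,\dots,u_N$ can all be computed from their sums over these subsets, except with probability at most $1/g$.*

*Proof of Theorem 3.3.* The hypotheses give $g\to\infty$ and $g\le k$. Since $rg=k\ln g/\ln k$, we also have
$$k/\ln k\le rg\le k.\tag{8}$$

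For the upper bound, (2) gives $h\le(1+o(1))\ln g/(2g)$. By (3), the advantage $a$ tends to zero uniformly. Theorem 3.1(b) then gives
$$2\pi a^2\ln(1/a)\le(1+o(1))\frac{\ln g}{2g}.$$
The left side is increasing for small $a$. At $a=(1+\theta)/\sqrt{2\pi g}$ it is asymptotic to $(1+\theta)^2\ln g/(2g)$. Hence $a\le(1+o(1))/\sqrt{2\pi g}$.

For the lower bound, suppose the attacker knows the total $u$ of a group of $g'\to\infty$ fair labels. Guessing the majority label for each member gains
$$\frac{\mathbb E|u-g'/2|}{g'}\sim\frac1{\sqrt{2\pi g'}} .$$
We use Lemma A.6 with $B=rk^2$, so it fails with probability at most $1/k=o(g^{-1/2})$. Passing to subsequences, we may assume that $r$ is constant or tends to infinity.

If $r$ is constant, then $\ln g\sim\ln k$ by (8), and so $g\sim k/r$. Split $[k]$ into $r$ nearly equal groups, and let the $E_j$ be the first $r-1$ of them. The attacker learns all the group totals.

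If $r\to\infty$, fix $\theta\in(0,1)$. Form $N=\lfloor k/g'\rfloor$ groups of size $g'=\lceil(1+\theta)g\rceil$. By (8), they cover a $1-o(1)$ fraction of $[k]$, and eventually
$$N\le\frac{r\ln k}{(1+\theta)\ln g}\le\Big(1-\frac\theta3\Big)\frac{r\ln(rg')}{\ln g'} .$$
Let the $E_j$ be the unions of groups given by Lemma A.7. In each block, the attacker learns all group totals except with probability $O(1/g)$, and guesses arbitrarily outside the groups. The advantage is at least $(1-o(1))/\sqrt{2\pi(1+\theta)g}$. Now let $\theta\to0$. ∎

*Proof of Lemma A.6.* One partition consists of the blocks. For each $j$, form another partition whose $b$-th bag consists of $E_j$ in block $b$ and $[k]\setminus E_j$ in block $b+1$, cyclically. Every bag has size $k$.

Let $Y_{j,b}$ be the sum over $E_j$ in block $b$. Subtracting the total of block $b+1$ from the bag's count gives $Y_{j,b}-Y_{j,b+1}$. So the attacker knows every $Y_{j,b}-\bar Y_j$, where $\bar Y_j$ is the average over blocks. By Chebyshev's inequality, $|\bar Y_j-|E_j|/2|<1/2$ except with probability at most $k/B$. In that case, adding $|E_j|/2$ and rounding recovers every $Y_{j,b}$. A union bound over $j$ finishes the proof. ∎

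*Proof of Lemma A.7.* Asymptotics here are as $\min\{r,g\}\to\infty$. Set
$$s=\Big\lfloor\log_2\frac r{\ln r}\Big\rfloor,\qquad b=\Big\lfloor\frac{r-1}{2^s}\Big\rfloor,\qquad \ell=\Big\lceil\frac s2-s^{2/3}\Big\rceil,\qquad q=2^{\ell-1},$$
$$R=\sqrt{g\ln g},\qquad n=\Big\lfloor\frac{b\ln q}{\ln(20R)}\Big\rfloor .$$
Then $b\to\infty$, $b2^s\sim r$, $\ln q\sim\frac12\ln r$ and $\ln(20R)\sim\frac12\ln g$.

*Step 1: weighted sums.* We build a $b\times(n+b-1)$ integer matrix $\Gamma$ with entries in $[-q,q]$. A vector $u$ of independent $\operatorname{Bin}(g,1/2)$ variables will be recoverable from $\Gamma u$, except with probability at most $(2/g)q^{-b/2}$.

Let the last $b-1$ columns be $qe_j-e_{j+1}$ for $j<b$, where the $e_j$ are the standard basis vectors. These columns are linearly independent, which settles the case $n=0$. They are also annihilated by the map $\chi(z)=\sum_jq^{j-1}z_j$.

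Now let $n\ge1$. Call $u'\in\mathbb Z^n$ *typical* if $\sum_j|u'_j-g/2|\le nR$. A difference of typical vectors has $\ell_1$-norm at most $2nR$. The number of such differences is at most
$$2^n\binom{\lfloor2nR\rfloor+n}n\le(2e(2R+1))^n<(20R)^n\le q^b .$$
A uniform $\lambda\in\{0,\dots,q^b-1\}^n$ is orthogonal to a given nonzero vector with probability at most $q^{-b}$. So for some $\lambda$, the map $u'\mapsto\lambda\cdot u'$ is injective on typical vectors. Let the first $n$ columns of $\Gamma$ be the base-$q$ digit vectors of $\lambda_1,\dots,\lambda_n$.

Then $\chi(\Gamma u)=\lambda\cdot u'$, where $u'$ consists of the first $n$ coordinates of $u$. This determines $u'$ when it is typical, and linear independence determines the other coordinates.

By Hoeffding's inequality and a union bound over signs, $u'$ is atypical with probability at most $2^ne^{-2nR^2/g}=(2/g)^ng^{-n}$. Once $20R\le g$, we have $n\ge b\ln q/(2\ln g)$. The probability is then at most $(2/g)q^{-b/2}$.

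*Step 2: from weights to subsets.* Let $\mathcal F$ be the family of sets $P\subseteq[s]$ with $|P|\ge\ell$. By Chebyshev's inequality, $|\mathcal F|\sim2^s$. Give each $P\in\mathcal F$ its own vector $u_P$ of $n+b-1$ variables.

Each $P\in\mathcal F$ has at least $q$ subsets of each parity. So for every entry $\Gamma_{jc}$ we can choose a $\{0,1\}$-valued function $f_{P,j,c}$ on the subsets of $P$ with
$$\sum_{X\subseteq P}(-1)^{|X|}f_{P,j,c}(X)=\Gamma_{jc}.$$
For $j\in[b]$ and $X\subseteq[s]$, ask for the subset sum
$$Y_{j,X}=\sum_{P',c}f_{P',j,c}(X\cap P')\,u_{P',c}.$$
This uses $b2^s\le r-1$ subsets.

Consider $\sum_{X\subseteq P}(-1)^{|X|}Y_{j,X}$. If $P\not\subseteq P'$, the contribution of $u_{P'}$ cancels, as one sees by toggling an element of $P\setminus P'$. The contribution of $u_P$ is $(\Gamma u_P)_j$. We can therefore recover the vectors $u_P$ by Step 1, in order of decreasing $|P|$. The failure probability is at most $2^s(2/g)q^{-b/2}$, which is at most $1/g$ for large $r$.

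The number of variables is
$$|\mathcal F|(n+b-1)\ge|\mathcal F|\Big(b-2+\frac{b\ln q}{\ln(20R)}\Big)=(1-o(1))\,r\,\frac{\ln(rg)}{\ln g}.$$
If $N$ is smaller, the decoder simulates the missing variables. ∎

### A.5 Proof of Theorem 3.4

In this proof $r$ and $k$ are fixed while $m\to\infty$, and we also average over $(\mathbf x,\omega)$.

We first claim that two fixed label vectors at Hamming distance at least $\gamma m$ have the same counts with probability at most
$$\delta=(m+1)^{2r}(\gamma k)^{-rm/(2k)}.\tag{9}$$
Their difference lies in $\{0,\pm1\}^m$. We may assume it sums to zero, since otherwise the counts differ. Draw $m$ i.i.d. entries from its empirical distribution. They reproduce that empirical distribution with probability at least $(m+1)^{-2}$, and in that case they form a uniform permutation of the difference.

A sum of $n$ random signs vanishes with probability at most $(1+n)^{-1/2}$. So a sum of $k$ of the i.i.d. entries vanishes with probability at most $\mathbb E(1+\operatorname{Bin}(k,\gamma))^{-1/2}\le(\gamma k)^{-1/2}$. Multiplying over bags and rounds proves the claim.

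(a) Let $t=1-\theta/2$, and let $T$ be a $t$-sample. Obtain $\mathbf y'$ from the label vector $\mathbf y$ by resampling the labels in $T$ from their priors. Jensen's inequality over the partitions gives
$$F(t)\ge-\mathbb E\ln\mathbb P(\mathbf y'\text{ and }\mathbf y\text{ have the same counts}\mid\mathbf x,\mathbf y,T).$$
Let $p_i$ be the prior probability of the realized label $y_i$. By (9) and a Chernoff bound, for any $\lambda>0$ the inner probability is at most
$$\delta+e^{\lambda\gamma m}\prod_{i\in T}\big(p_i+(1-p_i)e^{-\lambda}\big).$$
As $\lambda\to\infty$, the quantity $H_\lambda=-\mathbb E\ln(p_i+(1-p_i)e^{-\lambda})$ increases to $H_{\mathcal D}$. Choose $\lambda$, and then $\gamma\in(0,1)$, so that $tH_\lambda-\lambda\gamma>(1-\theta)H_{\mathcal D}$. These choices depend only on $\mathcal D$ and $\theta$.

By the law of large numbers, with probability $1-o(1)$ the second term is at most $e^{-(1-\theta)H_{\mathcal D}m}\le\delta$. Hence $F(t)\ge\frac{rm}{2k}\ln(\gamma k)-o(m)$. By (2), $F(1)\le\frac{rm}{2k}\ln(11k)$. Lemma A.1 now gives
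$$\sum_iI(y_i;S\mid\mathbf x,\omega)=F'(1)\le\frac{F(1)-F(t)}{1-t}\le\frac{rm}{\theta k}\ln\frac{11}\gamma+o(m),$$
and (3) proves (a).

(b) Call a label vector *likely* if its probability given $\mathbf x$ is at least $e^{-(1+\theta/2)H_{\mathcal D}m}$. The true vector is likely with probability $1-o(1)$. The attacker outputs any likely vector consistent with the counts.

There are at most $e^{(1+\theta/2)H_{\mathcal D}m}$ likely vectors. For large $k$, we have $\frac r{2k}\ln(\gamma k)>(1+\theta/2)H_{\mathcal D}$. By (9) and a union bound, with probability $1-o(1)$ every consistent likely vector is within distance $\gamma m$ of the truth. ∎

## B Proofs for Section 3.2

### B.1 Proof of the upper bound in Theorem 3.5

We need a tail bound, proved at the end of this subsection.

**Lemma B.1.** *Let the shift $v$ have infinite order, and let $U=U_1+U_2+U_3$. Write $P_b$ for the law of $U+bv$. For $\varepsilon\in(0,1]$ and $b\in\{0,1\}$,*
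$$P_b\big(|\ln(P_1/P_0)|>\varepsilon\big)\le90\,d(U_1)d(U_2)d(U_3)/\varepsilon^3 .$$

Condition on $(\mathbf x,\omega)$, and let $n=rm/k$ be the number of bags. Each shift $v_i$ is a nonzero vector in $\mathbb Z^n$. Say that $T\subseteq[m]\setminus\{i\}$ *hides* $i$ if $\rho(S_T)\le\varepsilon/2$ for the shift $v_i$. Let $L_i$ be the largest number of disjoint sets that each hide $i$. It is finite, because the empty set hides no record.

*Records with large $L_i$ are protected.* A hiding set has $K\ge3/(4\varepsilon^2)$. Suppose $L_i\ge3L$ for an integer $L\ge1$. Split the other records into three parts, each containing $L$ disjoint hiding sets. By Lemmas A.3 and A.2, the sum over each part has $d\le\varepsilon/\sqrt{3L}$. Lemma B.1, together with the trivial bound when $L_i<3$, gives
$$\mathbb P(|\operatorname{MA}_i|>\varepsilon)\le C(1+L_i)^{-3/2}.\tag{10}$$

*Few records have small $L_i$.* For an integer $L\ge1$, let $W_L$ be the total weight of the records with $L_i<L$. Color these records independently and uniformly with $2L$ colors, and let $T$ be the first color class.

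Fix such a record $i$ and the colors of the others. Fewer than $L$ of the classes, with $i$ removed, hide $i$. By symmetry of the colors, with probability at least $1/(4L)$ we have both that $i\in T$ and that $T\setminus\{i\}$ does not hide $i$.

Put $\psi_0=\psi(\varepsilon/2)$. We bound $\mathbb EH(S_T)$ from below by applying (4) to $S_T$, and from above by (1) and Jensen's inequality:
$$\frac{\psi_0W_L}{4L}\le\mathbb EH(S_T)\le\frac n2\ln\Big(2+\frac{9rW_L}{2Ln}\Big).$$
With $Y=\psi_0W_L/(2Ln)$, this says $e^Y\le2+9rY/\psi_0$. Since $\max\{1,Y\}\le e^{Y/2}$, we get $Y\le2\ln(2+9r/\psi_0)$. Also $\psi_0\ge\varepsilon^2\ln(2/\varepsilon)/12$, so
$$W_L\le CLm\Lambda.\tag{11}$$

Finally, group the records according to $2^j\le1+L_i<2^{j+1}$. By (10) and (11),
$$\sum_iw_i\,\mathbb P(|\operatorname{MA}_i|>\varepsilon)\le C\sum_{j\ge0}2^{-3j/2}\,W_{2^{j+1}}\le Cm\Lambda .$$
Averaging over $(\mathbf x,\omega)$ proves the upper bound. ∎

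*Proof of Lemma B.1.* Let $p$ be the mass function of $U_j$. Split each level set $\{s:p(s)>t\}$ into maximal arithmetic progressions with step $v$. Integrating over $t>0$ writes $p$ as a mixture of uniform distributions on progressions. If $n_j$ is the length of the random progression, then
$$\mathbb E[1/n_j]=\int_0^\infty\#\{\text{progressions at level }t\}\,dt=\sum_s(p(s)-p(s-v))_+=d(U_j).$$

Condition on the three independent progressions. Then $U$ is a constant plus $Xv$, where $X$ is the coordinate sum of a uniform point of $\prod_j\{0,\dots,n_j-1\}$. Let $N(x)$ count the points with coordinate sum $x$. Decreasing a positive coordinate by one stays in the box, so for $x\ge1$,
$$xN(x)=\sum_{|u|=x}\sum_ju_j\le\sum_{|u'|=x-1}\sum_j(u'_j+1)=(x+2)N(x-1).$$
Thus $(N(x)-e^{\varepsilon/2}N(x-1))_+$ vanishes for $x\ge4/\varepsilon$. For $0\le x<4/\varepsilon$ it is at most $x+1$, because $N(0)=1$ and $N(x-1)\le x(x+1)/2$. Its sum over $x$ is therefore at most $15/\varepsilon^2$.

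Divide by $n_1n_2n_3$ and average over the progressions. Convexity of the positive part gives
$$\sum_s\big(P_0(s)-e^{\varepsilon/2}P_1(s)\big)_+\le15\,d(U_1)d(U_2)d(U_3)/\varepsilon^2 .$$
On $\mathcal E=\{P_0>e^\varepsilon P_1\}$, each summand is at least $(1-e^{-\varepsilon/2})P_0(s)\ge\varepsilon P_0(s)/3$. So
$$P_1(\mathcal E)\le P_0(\mathcal E)\le45\,d(U_1)d(U_2)d(U_3)/\varepsilon^3 .$$
Since $X$ is symmetric about its mean, the same argument applies with $P_0$ and $P_1$ exchanged. ∎

### B.2 Proof of the lower bound in Theorem 3.5

We use the aggregation of Lemma A.6, with $B$ as large as needed. Consider a group of $g\le\varepsilon^{-2}$ records in a block, such that each $E_j$ contains the group or is disjoint from it. Suppose its total $u$ can be computed from the output except with probability $p\le1/(480\sqrt g)$. We claim that each member $i$ has $|\operatorname{MA}_i|>\varepsilon$ with probability at least $1/20$.

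By symmetry within the group, the posterior $\pi_i=\mathbb P(y_i=1\mid z)$ equals $\mathbb E[u\mid z]/g$. Hence $\mathbb E|g\pi_i-u|\le2gp$. By Markov's inequality, $|g\pi_i-u|<\sqrt g/12$ except with probability at most $1/20$. The Paley–Zygmund inequality gives $|u-g/2|\ge\sqrt g/3$ with probability at least $(5/9)^2/3>1/10$. When both events occur,
$$|\operatorname{MA}_i|=\Big|\ln\frac{\pi_i}{1-\pi_i}\Big|\ge4\,\big|\pi_i-\tfrac12\big|>\frac1{\sqrt g}\ge\varepsilon .$$
This proves the claim.

It remains to cover a fraction $\Omega(\min\{1,\Lambda\})$ of each block by such groups. Let $g=\lfloor\varepsilon^{-2}\rfloor$. Take $n_0\ge10^6$ from Lemma A.7 with $\theta=1/2$. If $g\ge k$, the whole block is a suitable group. Otherwise there are three cases.

- If $r<n_0$, then $\Lambda=O(g/k)$. Let $E_1$ be one group of size $g$, and let the other $E_j$ be empty.
- If $r,g\ge n_0$, apply Lemma A.7 to $N=\lfloor\min\{k/g,\ r\ln(rg)/(2\ln g)\}\rfloor$ groups of size $g$. Then $p\le2/g\le1/(480\sqrt g)$ and $Ng/k=\Omega(\min\{1,\Lambda\})$.
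- If $r\ge n_0>g$, then $\varepsilon$ is bounded below and $\Lambda=O(r\ln r/k)$. Use groups of size one. There is a family of $O(N/\ln N)$ subsets of $[N]$ whose sums determine every vector in $\{0,1\}^N$ [15, 18]. So $r-1$ sets determine $\Omega(\min\{k,r\ln r\})$ labels in each block. ∎
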